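\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Convexity in the rate for dominance analysis\\ with constant quadratic storages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix inequality that defines $p$-dominance is bilinear in a storage and a rate. Since the storage is indefinite, the inequality is not monotone in the rate, which is usually chosen by inspection. We show that, for strict dominance with constant quadratic storages, the admissible rates form a convex set, whether they are uniform or depend on the state. A storage for an intermediate rate is a geometric mean of two indefinite matrices. The construction extends to $p$-passivity and shows that the differential gain is log-convex in the rate. When the Jacobian is bounded, the interval of uniform rates is exactly the spectral gap that survives skew-symmetric coupling of copies of the system. For a polytope of Jacobians, a storage and its rates can be found together by solving a number of semidefinite programs that is polynomial in the number of vertices and in the logarithm of an inverse robustness margin.
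\end{abstract}

\section{Introduction}

A system that contracts at some rate also contracts at every smaller rate. The rate therefore causes no difficulty in stability analysis: it can be set to zero, or optimized by bisection. Dominance analysis, introduced by Forni and Sepulchre \cite{FS}, relies on the same inequality
\begin{equation}\label{eq:dom}
\partial f(x)^TP+P\,\partial f(x)+2\lambda P\le-\varepsilon I ,
\end{equation}
but asks the storage $P$ to have $p$ negative eigenvalues. For $\lambda\ge0$ and $\varepsilon>0$, this makes the asymptotic behavior of $\dot x=f(x)$ at most $p$-dimensional. The term $2\lambda P$ now has no sign, and a rate can fail for being too small as well as for being too large. In \cite{FS} the rate is estimated from the eigenvalues of the Jacobian and then frozen. If the resulting linear matrix inequality is infeasible, nothing follows about other rates.

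This paper asks what the set of admissible rates looks like. Can it have holes? Can it be searched reliably, in particular when each state, or each vertex of a polytopic model, has its own rate? Averaging two solutions of \eqref{eq:dom} does not settle the matter, because it leaves an error proportional to $(\lambda_1-\lambda_0)(P_1-P_0)$, which need not have a sign.

We prove that the set is convex. If $P_0$ and $P_1$ have the same inertia and certify strict dominance with rates $\lambda_0$ and $\lambda_1$, then
\[
P_\theta=P_0\,(P_0^{-1}P_1)^\theta
\]
is well defined and certifies the rate $(1-\theta)\lambda_0+\theta\lambda_1$. The proof takes the geometric mean of the whole conic constraint of \cite{FS}, with storage, rate and supply together. It therefore covers open systems whose supply has as many negative eigenvalues as there are outputs, such as the passivity and gain supplies.

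Two further results locate the set. For systems with bounded Jacobian, we identify the interval of uniform rates as a spectral gap, which turns the necessary condition of \cite[Theorem 3]{FS} into a necessary and sufficient one. For polytopic models, we give a cutting-plane method that either solves the bilinear inequality or proves that no solution has a prescribed margin. The same method searches globally for a common strictly invariant quadratic cone.

Throughout, storages are constant and dissipation is strict in the state. The complexity bound counts exact solutions of semidefinite programs, not bit operations.

Section \ref{sec:lti} constructs the interpolation for linear systems. Section \ref{sec:nl} states the two main theorems for nonlinear systems, and Section \ref{sec:proofs} proves them. Earlier work is discussed in Section \ref{sec:lit}. Section \ref{sec:alg} presents the algorithm and an example, and Section \ref{sec:inter} treats interconnections.

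\section{Interpolation of dominant LTI systems}\label{sec:lti}

All matrices are real unless stated otherwise, and $\|\cdot\|$ is the spectral norm. A symmetric matrix has \emph{inertia $p$} if it is nonsingular and has exactly $p$ negative eigenvalues. We need two classical facts \cite{OS,Bognar}.

\begin{lemma}\label{lem:inertia}
Let $A^TP+PA+2\lambda P<0$. Then $A$ has no eigenvalue with real part $-\lambda$. The matrix $P$ is negative definite on the spectral subspace $\mathcal H$ of the eigenvalues with real part larger than $-\lambda$, and positive definite on the complementary spectral subspace $\mathcal V$. In particular, $P$ has inertia $\dim\mathcal H$.
\end{lemma}
\begin{pf}
The Hermitian form of the left-hand side would vanish on an eigenvector with real part $-\lambda$. Along nonzero solutions of $\dot x=(A+\lambda I)x$, the function $x^TPx$ decreases strictly. It tends to zero in forward time on $\mathcal V$ and in backward time on $\mathcal H$.
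\end{pf}

\begin{lemma}\label{lem:dual}
Let $M$ have inertia $\nu$ and let $\mathcal G$ be a subspace of dimension $\nu$. Then $M\le0$ on $\mathcal G$ if and only if $M^{-1}\ge0$ on $\mathcal G^\perp$.
\end{lemma}
\begin{pf}
Let $M\le0$ on $\mathcal G$, and suppose $\xi^TM^{-1}\xi<0$ for some $\xi\in\mathcal G^\perp$. The vector $v=M^{-1}\xi$ satisfies $v^TMv<0$ and $v^TMg=0$ for all $g\in\mathcal G$. Hence $v\notin\mathcal G$, and $M\le0$ on $\mathcal G+\real v$. This subspace has dimension $\nu+1$, which contradicts the inertia of $M$. For the converse, apply the same argument to $-M^{-1}$ and $\mathcal G^\perp$.
\end{pf}

\begin{definition}
Two nonsingular symmetric matrices $M_0,M_1$ are \emph{compatible} if $M_0^{-1}M_1$ has no eigenvalue in $(-\infty,0]$. Their \emph{geometric mean} with weight $\theta\in[0,1]$ is then
\[
M_0\,\#_\theta\,M_1:=M_0\,(M_0^{-1}M_1)^\theta ,
\]
where the power is the principal one. Two symmetric matrices are \emph{aligned} if there are complementary subspaces $\mathcal N,\mathcal W$ such that both matrices are negative definite on $\mathcal N$ and both are positive definite on $\mathcal W$.
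\end{definition}

Aligned matrices are compatible. Indeed, for $t\ge0$ the matrix $M_1+tM_0$ is negative definite on $\mathcal N$ and positive definite on $\mathcal W$, so it is nonsingular. The mean acts blockwise on block-diagonal matrices, and it changes sign when both matrices do.

\begin{proposition}\label{prop:mean}
Let $M_0,M_1$ be compatible and let $M_0$ have inertia $\nu$. Then $M_\theta:=M_0\#_\theta M_1$ is symmetric with inertia $\nu$ for all $\theta\in[0,1]$. If $M_0\le0$ and $M_1\le0$ on a subspace $\mathcal G$ of dimension $\nu$, then $M_\theta\le0$ on $\mathcal G$.
\end{proposition}
\begin{pf}
For $0<\theta<1$, the integral
$z^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}z(z+t)^{-1}dt$
converges locally uniformly on $\mathbb C\setminus(-\infty,0]$. Applied to $M_0^{-1}M_1$, it gives
\begin{equation}\label{eq:integral}
M_\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}\big(M_0^{-1}+tM_1^{-1}\big)^{-1}dt .
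\end{equation}
Thus $M_\theta$ is real and symmetric. It is nonsingular and continuous in $\theta\in[0,1]$, so its inertia is constant.

The matrix $M_0^{-1}+tM_1^{-1}=M_1^{-1}(M_1+tM_0)M_0^{-1}$ is nonsingular for all $t\ge0$, so it also has inertia $\nu$. By Lemma \ref{lem:dual}, both of its terms are nonnegative on $\mathcal G^\perp$. By Lemma \ref{lem:dual} again, its inverse is nonpositive on $\mathcal G$. The claim follows from \eqref{eq:integral}.
\end{pf}

Consider now $\dot x=Ax+Bu$, $y=Cx+Du$, with $x\in\real^n$, $u\in\real^m$ and $y\in\real^q$. The values $m=0$ and $q=0$ are allowed. Write $w=(y,u)$. Following \cite{FS}, the system is strictly $p$-dissipative with rate $\lambda$ and supply $w^T\Pi w$ if
\begin{equation}\label{eq:conic}
\begin{bmatrix}\dot x\\x\end{bmatrix}^T
\begin{bmatrix}0&P\\P&2\lambda P\end{bmatrix}
\begin{bmatrix}\dot x\\x\end{bmatrix}
+\varepsilon|x|^2\le w^T\Pi w\qquad\text{for all }x,u,
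\end{equation}
for some $P$ of inertia $p$ and some $\varepsilon>0$. Given two sets of data $(P_j,\lambda_j,\varepsilon_j,\Pi_j)$, $j\in\{0,1\}$, we write
\begin{equation}\label{eq:data}
P_\theta=P_0\#_\theta P_1,\qquad
\lambda_\theta=(1-\theta)\lambda_0+\theta\lambda_1,\qquad
\varepsilon_\theta=\varepsilon_0^{1-\theta}\varepsilon_1^\theta,\qquad
\Pi_\theta=\Pi_0\#_\theta\Pi_1 .
\end{equation}

\begin{proposition}\label{prop:lti}
Let \eqref{eq:conic} hold for $(P_j,\lambda_j,\varepsilon_j,\Pi_j)$, $j\in\{0,1\}$, where $\varepsilon_j>0$, both storages have inertia $p$, and $\Pi_0,\Pi_1$ are aligned with inertia $q$. Then $P_0,P_1$ are aligned, $P_\theta$ has inertia $p$, and \eqref{eq:conic} holds for the data \eqref{eq:data}, for every $\theta\in[0,1]$.
\end{proposition}
\begin{pf}
\underline{Alignment.}
Let $\mathcal N$ be a subspace of dimension $q$ on which both supplies are negative definite. Setting $x=0$ in \eqref{eq:conic} shows that $\Pi_0\ge0$ on the $m$-dimensional subspace $\{(Du,u)\}$, which is therefore a complement of $\mathcal N$. Decomposing $(Cx,0)$ along these two subspaces gives a matrix $F$ such that $(Cx+DFx,Fx)\in\mathcal N$ for all $x$. With $u=Fx$, \eqref{eq:conic} yields
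\[
(A+BF)^TP_j+P_j(A+BF)+2\lambda_jP_j<0 .
\]
By Lemma \ref{lem:inertia}, exactly $p$ eigenvalues of $A+BF$ lie to the right of $-\lambda_j$. The two half-planes are nested, so these eigenvalues are the same for $j=0$ and $j=1$. The subspaces $\mathcal H$ and $\mathcal V$ are then the same too, and $P_0,P_1$ are aligned.

\underline{Interpolation of the rate.}
Put $K_j=\smallmat{0&P_j\\P_j&2\lambda_jP_j}$, $T=P_0^{-1}P_1$ and $\delta=2(\lambda_1-\lambda_0)$. Then
\[
K_0^{-1}K_1=\begin{bmatrix}T&\delta T\\0&T\end{bmatrix}.
\]
This matrix has the eigenvalues of $T$, so $K_0,K_1$ are compatible. It is the sum of $\diag(T,T)$ and a commuting matrix of square zero. Any function $g$ analytic near the spectrum of $T$ therefore maps it to $\smallmat{g(T)&\delta Tg'(T)\\0&g(T)}$. For $g(z)=z^\theta$ we obtain
\begin{equation}\label{eq:K}
K_0\#_\theta K_1=K_0\begin{bmatrix}T^\theta&\theta\delta T^\theta\\0&T^\theta\end{bmatrix}
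=\begin{bmatrix}0&P_\theta\\P_\theta&2\lambda_\theta P_\theta\end{bmatrix}.
\end{equation}

\underline{Dimension count.}
The constraint \eqref{eq:conic} says that $M_j:=\diag(K_j,\varepsilon_jI_n,-\Pi_j)$ is nonpositive on
\[
\mathcal G=\{(Ax+Bu,\ x,\ x,\ Cx+Du,\ u):x\in\real^n,\ u\in\real^m\},
\]
which has dimension $n+m$. The matrix $K_j=\smallmat{0&1\\1&2\lambda_j}\otimes P_j$ has inertia $n$, because its first factor has one eigenvalue of each sign. The matrix $-\Pi_j$ has inertia $m$. Thus $M_0,M_1$ are compatible and have inertia $n+m$. By Proposition \ref{prop:mean}, $M_0\#_\theta M_1\le0$ on $\mathcal G$. By \eqref{eq:K}, this is \eqref{eq:conic} for the data \eqref{eq:data}. Proposition \ref{prop:mean} also gives the inertia of $P_\theta$.
\end{pf}

The matrices $A,B,C,D$ do not appear in \eqref{eq:data}. The interpolated storage therefore works for every linear system that shares the two given certificates, and this is what carries the result over to nonlinear systems.

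\section{Admissible rates of dominant nonlinear systems}\label{sec:nl}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+Bu,\qquad y=Cx+Du,\qquad x\in\real^n,
\end{equation}
with $f$ continuously differentiable.

\begin{definition}\label{def:nl}
Let $\lambda:\real^n\to\real$ be any function. System \eqref{eq:sys} is \emph{strictly differentially $p$-dissipative with rate $\lambda$ and supply $\Pi$} if there are a constant $P$ of inertia $p$ and a constant $\varepsilon>0$ such that, for every $x$, the linear system $(\partial f(x),B,C,D)$ satisfies \eqref{eq:conic} with rate $\lambda(x)$. For $m=q=0$ the system is \emph{strictly $p$-dominant with rate $\lambda$}.
\end{definition}

A constant rate is called \emph{uniform}. The definitions of \cite{FS} correspond to uniform rates $\lambda\ge0$. Nonnegativity is a convex constraint, so we impose it only where it is needed.

\begin{theorem}\label{thm:interp}
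Let \eqref{eq:sys} be strictly differentially $p$-dissipative with data $(P_j,\lambda_j(\cdot),\varepsilon_j,\Pi_j)$, $j\in\{0,1\}$, where $\Pi_0,\Pi_1$ are aligned and have inertia $q=\dim y$. Then, for every $\theta\in[0,1]$, the data \eqref{eq:data} are well defined and \eqref{eq:sys} is strictly differentially $p$-dissipative with these data.
\end{theorem}

The assumption on the supplies is empty for closed systems. It holds whenever $\Pi_0=\Pi_1$ has inertia $q$, as for the passivity supply $\smallmat{0&I\\I&0}$. It also holds for any two gain supplies $\diag(-I,\gamma_j^2I)$ with $\gamma_j>0$.

\begin{corollary}\label{cor:convex}
The rate functions for which a system is strictly $p$-dominant form a convex set. The uniform ones form an open interval $\Lambda_p$, possibly empty. Both statements also hold for strict differential $p$-dissipativity with a fixed supply of inertia $q$.
\end{corollary}

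Openness holds because a change of less than $\varepsilon/(2\|P\|)$ in the rate is absorbed by the term $\varepsilon|x|^2$. By Lemma \ref{lem:inertia}, the nonempty intervals among $\Lambda_0,\dots,\Lambda_n$ are disjoint and lie on the real line in this order.

\begin{remark}
The condition on the inertia of the supply cannot be dropped. Take $\dot x=-x$ in $\real^2$, with no input, output $y=x_1$ and supply $y^2$. The inequality reads $2(\lambda-1)P+\varepsilon I\le\diag(1,0)$. It holds with $\varepsilon=\frac12$ for $\lambda=0$, $P=\frac14\diag(-1,1)$, and for $\lambda=2$, $P=\frac14\diag(1,-1)$. Both storages have inertia $1$, yet there is no solution with $\varepsilon>0$ at $\lambda=1$.
\end{remark}

By \cite[Theorem 3]{FS}, every $\lambda\in\Lambda_p$ splits the spectrum of each Jacobian. The interval $\Lambda_p$ can be smaller than this spectral gap. The next result accounts for the difference. Couple $\ell$ copies of the system through a skew-symmetric matrix:
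\begin{equation}\label{eq:network}
\dot x_i=f(x_i)+\sum_{k=1}^\ell S_{ik}x_k,\qquad 1\le i\le\ell,\qquad S=-S^T .
\end{equation}
Let $s_1,\dots,s_{\ell n}$ be the eigenvalues of the Jacobian of \eqref{eq:network}, in order of decreasing real part. Define
\[
\lambda_-=\sup\,(-\re s_{\ell p}),\qquad \lambda_+=\inf\,(-\re s_{\ell p+1}),
\]
where the extrema range over all states and all skew-symmetric $S$. Set $\lambda_-=-\infty$ if $p=0$ and $\lambda_+=+\infty$ if $p=n$.

\begin{theorem}\label{thm:network}
Let $\partial f$ be bounded and let $\ell\ge(n+1)(n+2)/2$. Then
\[
\Lambda_p=\{\lambda\in\real:\lambda_-<\lambda<\lambda_+\}.
\]
\end{theorem}

In \cite{FS}, constant storages are adopted for tractability. Theorem \ref{thm:network} gives them an intrinsic meaning: a constant storage exists exactly when a uniform spectral gap persists under all the couplings \eqref{eq:network}.

\section{Proofs of Theorems \ref{thm:interp} and \ref{thm:network}}\label{sec:proofs}

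\begin{pf}[Proof of Theorem \ref{thm:interp}]
Fix $x$ and apply Proposition \ref{prop:lti} to $(\partial f(x),B,C,D)$ with rates $\lambda_0(x)$ and $\lambda_1(x)$. The data \eqref{eq:data} are well defined, $P_\theta$ has inertia $p$, and \eqref{eq:conic} holds with rate $\lambda_\theta(x)$. The quantities $P_\theta$, $\varepsilon_\theta$ and $\Pi_\theta$ do not depend on $x$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:network}]
\underline{From a storage to a gap.}
The Jacobian of \eqref{eq:network} is $\diag(\partial f(x_i))+S\otimes I$. Let $P$ certify $\lambda\in\Lambda_p$. Since
\[
(S\otimes I)^T(I\otimes P)+(I\otimes P)(S\otimes I)=0,
\]
the storage $I\otimes P$, of inertia $\ell p$, certifies the network at the same rate. Lemma \ref{lem:inertia} gives $-\re s_{\ell p}<\lambda<-\re s_{\ell p+1}$. Hence $\lambda_-\le\lambda\le\lambda_+$, and both inequalities are strict because $\Lambda_p$ is open.

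\underline{Separation.}
Conversely, let $\lambda_-<\lambda<\lambda_+$, and let $\mathcal A$ be the closure of $\{\partial f(x)+\lambda I\}$, a compact set. By continuity of eigenvalues, there is $\delta>0$ such that every matrix
\begin{equation}\label{eq:bigA}
\mathbf A=\diag(A_1,\dots,A_\ell)+S\otimes I,\qquad A_i\in\mathcal A,\quad S=-S^T,
\end{equation}
has $\ell p$ eigenvalues with real part at least $\delta$, and all others with real part at most $-\delta$.

Let $\mathcal C$ be the convex hull of $\{Avv^T+vv^TA^T:A\in\mathcal A,\ |v|=1\}$. It is compact. If $0\notin\mathcal C$, strict separation gives a symmetric $P$ and $\varepsilon>0$ with $A^TP+PA\le-\varepsilon I$ for all $A\in\mathcal A$. Taking $S=0$ and equal blocks in \eqref{eq:bigA} shows that each $A\in\mathcal A$ has $p$ eigenvalues with positive real part. So $P$ has inertia $p$, and $\lambda\in\Lambda_p$.

It remains to exclude $0\in\mathcal C$. Suppose that it holds, and put $h=\ell-n\ge n(n+1)/2+1$. By Carath\'eodory's theorem, there are $A_1,\dots,A_h\in\mathcal A$ and vectors $v_i$ with $\sum|v_i|^2=1$ such that
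\begin{equation}\label{eq:XY}
YX^T+XY^T=0,\qquad X=[v_1\ \cdots\ v_h],\quad Y=[A_1v_1\ \cdots\ A_hv_h].
\end{equation}

\underline{Construction of a coupling.}
Let $X^+$ be the Moore--Penrose inverse, and set
\[
E=X^+X=X^T(X^+)^T,\qquad G=X^+Y,\qquad Y_\perp=(I-XX^+)Y .
\]
From \eqref{eq:XY} we get
\[
GE=X^+YX^T(X^+)^T=-EG^T,\qquad XY_\perp^T=-YX^T(I-XX^+)=0 .
\]
The first identity shows that $S_0:=G-(I-E)G^T$ is skew-symmetric. Since $XE=X$, we also have $XS_0=XG=Y-Y_\perp$. For $\eta>0$ define
\[
S_\eta=\begin{bmatrix}S_0&-\eta^{-1}Y_\perp^T\\ \eta^{-1}Y_\perp&0\end{bmatrix},\qquad Z=[X\ \ \eta I_n].
\]
Then $S_\eta$ is a skew-symmetric $\ell\times\ell$ matrix, and $ZS_\eta=[Y\ \ 0]$.

Let $\mathbf A_\eta$ be the matrix \eqref{eq:bigA} with $S=S_\eta$ and $A_{h+1}=\dots=A_\ell=A_1$. Let $z$ be the vector that stacks the columns $z_i$ of $Z$. Then $\mathbf A_\eta z$ stacks the columns of
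\[
[A_1z_1\ \cdots\ A_\ell z_\ell]-ZS_\eta=[0\ \ \eta A_1].
\]
Since $|z|\ge1$, it follows that $\|\mathbf A_\eta^{-1}\|\to\infty$ as $\eta\to0$.

\underline{A uniform bound on the inverse.}
Take a complex Schur form $U^*\mathbf A_\eta U=\Delta+R$, with $\Delta$ diagonal and $R$ strictly upper triangular. Then $\|\Delta^{-1}\|\le1/\delta$. The matrix $R$ is the strictly upper triangular part of $U^*(\mathbf A_\eta+\mathbf A_\eta^T)U$. Hence $\|R\|$ is at most the Frobenius norm $\kappa$ of $\mathbf A_\eta+\mathbf A_\eta^T$, which does not depend on $\eta$. Since $\Delta^{-1}R$ is nilpotent,
\[
\|\mathbf A_\eta^{-1}\|=\Big\|\sum_{k=0}^{\ell n-1}(-\Delta^{-1}R)^k\Delta^{-1}\Big\|\le\sum_{k=0}^{\ell n-1}\frac{\kappa^k}{\delta^{k+1}} .
\]
This contradicts the previous step, so $0\notin\mathcal C$.
\end{pf}

\section{Connections with earlier work}\label{sec:lit}

\subsection{Contraction and interpolation of norms}

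For $p=0$ the storages are squared Hilbert norms, and $P_\theta$ is their classical interpolation \cite{Donoghue}. For closed systems, Theorem \ref{thm:interp} is then an infinitesimal form of the Riesz--Thorin--Stein theorem \cite{Stein}. Formula \eqref{eq:integral} is the standard representation of the weighted geometric mean of positive matrices \cite{KA}.

\subsection{Means of indefinite matrices}

Fractional powers in an indefinite metric were studied by Ando \cite{Ando}, and the corresponding power means by Soares \cite{Soares}. Proposition \ref{prop:mean} is in the spirit of Ando's indefinite L\"owner inequality, and we do not claim the mean itself as new. A mean for matrices $A$ with $JA>0$, where $J$ is a signature matrix, appears in \cite{FM}.

For dominance, the ratio $P_0^{-1}P_1$ must be allowed nonreal eigenvalues. If $P_1$ is the rotation of $P_0=\diag(-1,1)$ by an angle $0<\varphi<\pi/2$, these eigenvalues are $e^{\pm2i\varphi}$, and $P_\theta$ is the rotation of $P_0$ by $\theta\varphi$. What Proposition \ref{prop:lti} adds is that the dynamics force compatibility, and that the mean of the conic constraints interpolates the rate linearly.

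\subsection{Frequency domain and spectral gaps}

For linear systems, and for the circle criterion \cite{MFS}, dissipativity at rate $\lambda$ is a frequency-domain condition on the line $\re s=-\lambda$. Padoan, Forni and Sepulchre \cite{PFS} use the maximum principle to bound the gain of a linear system over a strip by its values on the two boundary lines. That is the closest precedent we know for Theorem \ref{thm:interp}. It requires a transfer function, whereas Theorem \ref{thm:interp} allows an arbitrary family of Jacobians, each with its own rate.

The intervals $\Lambda_p$ are analogous to the gaps of the Sacker--Sell spectrum \cite{SS}. Those gaps concern exponential dichotomies, which need not have a constant storage.

Theorem \ref{thm:network} is akin to the lifting theorem for the structured singular value \cite{BFKT}, in which a quadratic bound becomes exact on copies of the system. Building a skew-symmetric matrix from a dual certificate follows Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}. The bound on the inverse is Henrici's argument \cite{Henrici}.

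\subsection{Quadratic cones and path-complete dominance}

Invariance of a quadratic cone is classically expressed by a matrix inequality with a scalar multiplier \cite{SW,Sanchez,GR}. For a single matrix, the multiplier can be read from the spectrum. A family of matrices has one multiplier per member, and the multipliers are coupled through the unknown cone.

The same coupling occurs in path-complete dominance \cite{BFJ,BJ}. Each edge $e:a\to b$ of a finite directed graph carries an $n\times n$ matrix $A_e$. One seeks rates $\gamma_e>0$ and storages $P_a$ of inertia $p$ such that
\begin{equation}\label{eq:path}
A_e^TP_bA_e-\gamma_e^2P_a<0\qquad\text{for every edge }e:a\to b .
\end{equation}
In \cite{BFJ} the rates are chosen within spectral bounds, and their selection is left for future work. They too form a convex set, on a logarithmic scale.

\begin{corollary}\label{cor:path}
If every node lies on a cycle, then the vectors $(\log\gamma_e)$ for which \eqref{eq:path} has a solution of inertia $p$ form a convex set.
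\end{corollary}
\begin{pf}
Take two solutions $(P_{a,j},\gamma_{e,j})$, $j\in\{0,1\}$. Fix a cycle through $a$. Let $\Phi$ and $\Gamma_j$ be the products of the matrices and of the rates along it. Then $\Phi^TP_{a,j}\Phi<\Gamma_j^2P_{a,j}$. As in Lemma \ref{lem:inertia}, $\Phi$ has no eigenvalue of modulus $\Gamma_j$, and $P_{a,j}$ is negative definite on the spectral subspace of the larger moduli and positive definite on that of the smaller ones. The first subspace has dimension $p$ for both $j$, so neither subspace depends on $j$. Thus $P_{a,0},P_{a,1}$ are aligned.

For small $\varepsilon>0$, both matrices $\diag(P_{b,j},-\gamma_{e,j}^2P_{a,j},\varepsilon I)$ are nonpositive on $\{(A_ex,x,x)\}$. They are compatible and have inertia $p+(n-p)=n$. Proposition \ref{prop:mean} gives \eqref{eq:path} for the storages $P_{a,0}\#_\theta P_{a,1}$ and the rates $\gamma_{e,0}^{1-\theta}\gamma_{e,1}^\theta$.
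\end{pf}

\section{Algorithmic search for the rates and an example}\label{sec:alg}

\subsection{Vertex rates}

Let $0<p<n$, and suppose that $\partial f(x)$ lies in the convex hull of $A_1,\dots,A_N$ for all $x\in\real^n$, with $\|A_i\|\le\alpha$. In this section $\lambda=(\lambda_1,\dots,\lambda_N)$ is a vector of rates. We seek $P$ of inertia $p$ and $\lambda\ge0$ such that
\begin{equation}\label{eq:bmi}
L_i(P,\lambda):=A_i^TP+PA_i+2\lambda_iP<0,\qquad 1\le i\le N .
\end{equation}
Let $d$ be the number of free rates. We treat the case $d=1$, in which all $\lambda_i$ are equal as in \cite{FS}, together with the case $d=N$. In both cases we identify $\lambda$ with a point of $\real^d$.

\begin{remark}
Unequal nonnegative rates still give the dimension reduction of \cite[Theorem 2]{FS}, by an argument that goes back to \cite{Smith}. Let $\xi$ be the difference of two distinct solutions, and let $V=\xi^TP\xi$. Averaging the Jacobian along the segment between the solutions gives $\dot V\le-2\bar\lambda V-\varepsilon|\xi|^2$, with $\varepsilon>0$ fixed and $\bar\lambda(t)\ge0$. If $V\ge0$ at some time, then $V$ becomes positive and grows exponentially in backward time. Hence $V<0$ for distinct points of a compact invariant set. Such a set projects injectively, with Lipschitz inverse, into the negative eigenspace of $P$, and the flow on it projects to a Lipschitz system in $\real^p$.
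\end{remark}

\begin{remark}
By Finsler's lemma \cite{Finsler}, \eqref{eq:bmi} holds for some real $\lambda_i$ if and only if $x^TPA_ix<0$ for all $i$ and all $x\ne0$ with $x^TPx=0$. This says that every vertex field points strictly into the cone $\{x^TPx\le0\}$. Lemma \ref{lem:inertia} gives $|\lambda_i|<\alpha$, so the rates become positive when $A_i$ is replaced by $A_i-\alpha I$. The case $d=N$ thus contains the search for a common strictly invariant quadratic cone of rank $p$.
\end{remark}

\subsection{Cutting planes}

Define the \emph{margin} $r(\lambda)$ as the supremum of the numbers $r>0$ for which some $P$ of inertia $p$ satisfies
\begin{equation}\label{eq:margin}
L_i(P,\lambda)+r(I+P^2)\le0,\qquad1\le i\le N,
\end{equation}
and put $r(\lambda)=0$ if there is none. The margin is positive exactly when \eqref{eq:bmi} is solvable. A solution with $\|P\|\le1$ and $L_i\le-\varepsilon I$ gives $r(\lambda)\ge\varepsilon/2$. For any matrix $\Delta$ we have $\Delta^TP+P\Delta\le\|\Delta\|(I+P^2)$. This gives the following property.

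\smallskip
\noindent(L) If each matrix $A_i+\lambda_iI$ changes by at most $\eta$ in norm, the margin changes by at most $\eta$.
\smallskip

Let $\mathcal I$ be the open interval of those $\lambda_1$ for which $A_1+\lambda_1I$ has $p$ eigenvalues with positive real part and $n-p$ with negative real part. For $\lambda_1\in\mathcal I$, the inertia constraint is automatic by Lemma \ref{lem:inertia}. Consider then the semidefinite program
\begin{equation}\label{eq:sdp}
\beta(\lambda):=\min_{P,\beta}\ \beta\quad\text{subject to}\quad
F_i(P,\beta,\lambda):=\begin{bmatrix}L_i(P,\lambda)+I&P\\P&-\beta I\end{bmatrix}\le0,\quad1\le i\le N .
\end{equation}
Its constraints amount to $\beta>0$ and $L_i+I+P^2/\beta\le0$. Rescaling $P$ shows that it is feasible exactly when $r(\lambda)>0$, and that $\beta(\lambda)=r(\lambda)^{-2}$.

In that case the minimum is attained, because $P^2\le-\beta L_1(P,\lambda)$ bounds $P$ in terms of $\beta$. Moreover, $(2P,2\beta)$ is strictly feasible whenever $(P,\beta)$ is feasible. So optimal dual multipliers $W_i\ge0$ exist. Let $W_i^{11}$ denote their upper left $n\times n$ blocks.

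\begin{proposition}\label{prop:cut}
Let $r(\lambda)>0$, and let $(P,\beta)$, $(W_i)$ be any optimal primal--dual pair of \eqref{eq:sdp}. Put $c_i=2\tr(W_i^{11}P)/\beta$. Then every rate vector $\mu$ with $r(\mu)>0$ satisfies
\begin{equation}\label{eq:cut}
\log\beta(\mu)\ge\log\beta(\lambda)+\sum_ic_i(\mu_i-\lambda_i).
\end{equation}
\end{proposition}
\begin{pf}
The Lagrangian is affine in the primal variables, and its infimum is $\beta$. It is therefore constant:
\begin{equation}\label{eq:lagr}
\beta'+\sum_i\tr\big(W_iF_i(P',\beta',\lambda)\big)=\beta\qquad\text{for all }P',\beta' .
\end{equation}
The constraint $F_i\le0$ is \eqref{eq:conic} for $\dot x=A_ix+u$, with no output, $\varepsilon=1$ and $\Pi=\beta I$. Let $\tilde P$ be optimal at $\mu$. By Proposition \ref{prop:lti}, the pair $P_\theta=P\#_\theta\tilde P$, $\beta_\theta=\beta^{1-\theta}\beta(\mu)^\theta$ is feasible at $\lambda+\theta(\mu-\lambda)$. Pairing its constraints with the $W_i$ and using \eqref{eq:lagr}, we get
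\[
0\ge\beta-\beta_\theta+2\theta\sum_i(\mu_i-\lambda_i)\tr(W_i^{11}P_\theta).
\]
Divide by $\theta\beta$ and let $\theta\to0$.
\end{pf}

A local sensitivity is thus a global bound. In particular, consider the bilinear program obtained by minimizing \eqref{eq:sdp} also over $\lambda\ge0$, with $\lambda_1\in\mathcal I$. Each of its Karush--Kuhn--Tucker points is a global minimizer. Indeed, such a point gives an optimal primal--dual pair of \eqref{eq:sdp}, and stationarity in $\lambda$ makes the sum in \eqref{eq:cut} nonnegative for all admissible $\mu$.

Proposition \ref{prop:cut} needs a feasible rate, which is what we are looking for. To get a cut at an infeasible rate, we shrink the polytope towards its first vertex. For $s\in[0,1]$ put
\[
A_i^s=(1-s)A_1+sA_i,\qquad\lambda_i^s=(1-s)\lambda_1+s\lambda_i .
\]
Let $\mathrm{SDP}_s(\lambda)$ and $r_s(\lambda)$ be the program \eqref{eq:sdp} and the margin for these data. The program $\mathrm{SDP}_0(\lambda)$ involves only $A_1$, and it is feasible whenever $\lambda_1\in\mathcal I$ \cite[Proposition 1]{FS}.

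Fix $0<\rho\le\alpha$, and let $\mathcal D=\{\lambda\in[0,\alpha]^d:\lambda_1\in\mathcal I\}$. Stop if $\mathcal D$ is empty. Otherwise start from the ball circumscribed about $[0,\alpha]^d$, and repeat the following steps at most $K=\lceil2d(d+1)\ln(2\alpha\sqrt d/\rho)\rceil$ times. Here $\lambda$ is the center of the current ellipsoid.
\begin{enumerate}
\item If $\lambda\notin\mathcal D$, use a violated constraint to choose a half-space through $\lambda$ that contains $\mathcal D$, and go to step 4.
\item If $\mathrm{SDP}_1(\lambda)$ is feasible, return $\lambda$ and its storage.
\item Bisect $[0,1]$ to find $s<s'\le s+\rho/(6\alpha)$ with $\mathrm{SDP}_s(\lambda)$ feasible and $\mathrm{SDP}_{s'}(\lambda)$ infeasible. Compute $c$ from $\mathrm{SDP}_s(\lambda)$, and choose the half-space $\{\mu:\sum_ic_i(\mu_i^s-\lambda_i^s)\le0\}$. Stop if this sum vanishes for all $\mu\in\real^d$.
\item Replace the ellipsoid by the smallest one that contains its intersection with the half-space.
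\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $0<p<n$, $0<\rho\le\alpha$ and $d\in\{1,N\}$. Assume exact arithmetic, with the eigenvalues of $A_1$ known, and a solver that decides feasibility of \eqref{eq:sdp} and returns an optimal primal--dual pair. If $r(\lambda)\ge\rho$ for some $\lambda\in[0,\infty)^d$, the algorithm returns a solution of \eqref{eq:bmi} with inertia $p$ and nonnegative rates. In every case it solves at most
\[
K\big(2+\lceil\log_2(6\alpha/\rho)\rceil\big)
\]
semidefinite programs, each with $N$ blocks of size $2n$.
\end{theorem}
\begin{pf}
The count is immediate, and any output of step 2 is a solution. Let $\mathcal Z=\{\mu\in[0,\infty)^d:r(\mu)>\rho/2\}$. By Lemma \ref{lem:inertia} and $p<n$, every $\mu\in\mathcal Z$ has $\mu_1\in\mathcal I$ and $\mu_i<\alpha$. So $\mathcal Z\subset\mathcal D$, and step 1 removes no point of $\mathcal Z$.

In step 3, the matrices $A_i^s+\lambda_i^sI$ change by at most $3\alpha(s'-s)\le\rho/2$ between $s$ and $s'$. Since $r_{s'}(\lambda)=0$, property (L) gives $0<r_s(\lambda)\le\rho/2$. For $\mu\in\mathcal Z$, convex combinations of the inequalities \eqref{eq:margin} give $r_s(\mu)\ge r(\mu)>\rho/2$. The value of $\mathrm{SDP}_s$ is therefore strictly smaller at $\mu$ than at $\lambda$. Proposition \ref{prop:cut}, applied to the vertices $A_i^s$, gives $\sum_ic_i(\mu_i^s-\lambda_i^s)<0$. Hence step 3 removes no point of $\mathcal Z$, and it stops only if $\mathcal Z$ is empty.

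Now let $r(\mu)\ge\rho$ for some $\mu\in[0,\infty)^d$. By (L), $\mathcal Z$ contains the cube $\mu+[0,\rho/2)^d$. Every ellipsoid thus has volume at least $(\rho/2)^d$. The first has volume at most $(\alpha\sqrt d)^d$, and each central cut multiplies the volume by less than $e^{-1/(2d+2)}$ \cite{GLS}. After $K$ cuts the volume would be less than $(\rho/2)^d$. So the algorithm returns at step 2 before then.
\end{pf}

When the algorithm returns nothing, it has proved that no nonnegative choice of the $d$ rates has margin $\rho$. A grid search with the same guarantee, based on (L), uses on the order of $(\alpha/\rho)^d$ programs.

\subsection{Example}

Take $p=1$ and the four vertices
\[
A_1^\pm=\begin{bmatrix}0&\pm b\\0&-4\end{bmatrix},\qquad
A_2^\pm=\begin{bmatrix}2&0\\\pm b&-2\end{bmatrix},\qquad b>0,
\]
with rate $\lambda_1$ for the first pair and $\lambda_2$ for the second. Conjugation by $\diag(1,-1)$ exchanges the members of each pair, so the diagonal part of a storage is again a storage. By Lemma \ref{lem:inertia} we may take $P=\diag(-1,c)$ with $c>0$. Then \eqref{eq:bmi} reads
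\[
0<\lambda_1<4,\qquad\frac{b^2}{4\lambda_1(4-\lambda_1)}<c<\frac{4(4-\lambda_2^2)}{b^2}.
\]

Let $b=3$ and use a uniform rate. The rate $\frac12$ requires $\frac97<c<\frac53$, and the rate $\frac32$ requires $\frac35<c<\frac79$. No single storage serves both. Starting from $c=\frac32$ and $c=\frac23$, the interpolation gives $c=(\frac32)^{1-2\theta}$ at the rate $\frac12+\theta$. The full interval of rates is
\[
|\lambda-1|<\Big(5-\tfrac14\sqrt{337}\Big)^{1/2}\approx0.641 .
\]
For comparison, $\lambda$ splits the spectrum of every matrix in the polytope if and only if $5s^2-(1+4\lambda)s+\lambda(4-\lambda)>0$ for all $s\in[0,1]$, where $s$ is the total weight of the second pair. This means $|\lambda-1|<\sqrt{35}/6\approx0.986$. About a third of the rates that pass the spectral test are infeasible.

For $12\le b^2<16$ there is no uniform rate, because $16\lambda(4-\lambda)(4-\lambda^2)\le144\le b^4$ on $(0,2)$. The vertex rates $(\lambda_1,\lambda_2)=(2,0)$ remain feasible with $c=1$. Searching over vertex rates therefore certifies strictly more polytopes.

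\section{Interconnections}\label{sec:inter}

The interconnection theorem \cite[Theorem 4]{FS} adds the storages and the supplies of the components, and it needs all of them to have the same rate. Theorem \ref{thm:interp} helps to meet this requirement.

\subsection{Differential passivity}

The uniform rates at which a component is strictly differentially $p$-passive form an interval. Two certificates are thus enough to match the component with a partner at any intermediate rate, and \eqref{eq:data} provides the storage. Finitely many intervals have a common point as soon as every two of them meet. So finitely many strictly differentially passive components, of prescribed degrees, share a nonnegative rate if and only if every pair does.

\subsection{Differential small gain}

Let $\gamma_p(\lambda)$ be the infimum of the $\gamma>0$ for which \eqref{eq:sys} is strictly differentially $p$-dissipative with uniform rate $\lambda$ and supply $\diag(-I,\gamma^2I)$. The mean of two gain supplies is the gain supply for $\gamma_0^{1-\theta}\gamma_1^\theta$. Theorem \ref{thm:interp} therefore gives a three-lines theorem for nonlinear systems.

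\begin{corollary}\label{cor:gain}
If $\gamma_p(\lambda_0)$ and $\gamma_p(\lambda_1)$ are finite, then
\[
\gamma_p(\lambda_\theta)\le\gamma_p(\lambda_0)^{1-\theta}\,\gamma_p(\lambda_1)^\theta,\qquad0<\theta<1 .
\]
\end{corollary}

Consider a well-posed feedback loop of two systems with gains $\gamma_p$ and $\gamma'_{p'}$. By the small-gain theorem of \cite{FS}, the loop is strictly $(p+p')$-dominant at every rate $\lambda\ge0$ with $\gamma_p(\lambda)\gamma'_{p'}(\lambda)<1$. By Corollary \ref{cor:gain}, this product is convex on the interval where both gains are finite. Choosing the best rate for the small-gain test is thus a convex problem in one variable.

\section{Conclusion}

Indefinite storages remove the monotonicity of dissipation inequalities in the rate, but convexity survives. For strict dominance with constant storages, and for supplies such as passivity and gain, any two certificates of the same degree are joined by an explicit path of certificates. For bounded Jacobians, the interval of uniform rates is the spectral gap common to all skew-symmetric networks of the system. For polytopic models, the rates can be computed along with the storage, up to a prescribed margin.

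These results concern analysis. We have not addressed the joint search for rates and feedback gains, the bit complexity of the algorithm, or an algorithmic counterpart of Corollary \ref{cor:path}.

\end{document}
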